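# A Converse to Policy Improvement for Policy Iteration with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Reinforcement Learning (RL) algorithms build their policy from several past Q-functions. Existing analyses give sufficient conditions for particular schemes to converge. In this paper we give necessary and sufficient ones. We assume exact policy evaluation, and consider update rules that are the same at every state and iteration and depend only on the differences between action values. We call a rule stable if it reaches optimality on every finite decision problem, for every discount factor $\gamma$ and every initial memory. For finite-memory rules with unregularized evaluation, we prove a converse to the policy improvement theorem: a stable rule never lowers the value of any state over some fixed number of iterations, and it converges linearly. For greedy or entropy-regularized policies built from an average of Q-functions with absolutely summable weights $w_i$, we prove that stability holds if and only if the weights are non-negative and so is every coefficient of $1/\sum_i w_iz^i$ other than the constant one. Hence no finite average of two or more Q-functions is stable, while mirror descent with heavy-ball momentum is stable exactly up to critical damping. When this criterion fails, for all $\gamma$ close enough to one there are problems with bounded rewards on which the value oscillates forever with an amplitude of order $1/(1-\gamma)$. Finally, acting on a random suffix of a finite stack of Q-functions, with a matching entropy bonus, gives monotone convergence for every stack size.

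## 1 INTRODUCTION

The policy improvement theorem (Howard, 1960) says that acting greedily on the current Q-function cannot lower the value of any state. Q-functions are noisy in practice, so many algorithms act on several of them at once. Entropy-regularized Policy Mirror Descent (EPMD) uses the policy

$$\pi_k\propto\exp\Big(\frac1\tau\sum_{i\ge1}w_iQ_{k-i}\Big),\tag{1}$$

with geometric weights $w_i=(1-\beta)\beta^{i-1}$, and still improves at every iteration (Cen et al., 2022; Zhan et al., 2023). With neural Q-functions, Eq. 1 requires an architecture that grows without bound.

The paper *A Continual Learning Perspective to Entropy Regularized Deep Reinforcement Learning*, hereafter the StaQ paper, keeps a stack of the last $M$ Q-functions and renormalizes their weights. It proves convergence when $M$ exceeds a threshold that grows with the horizon, and it sets the goal of a fully stable algorithm on a fixed budget of Q-functions. Truncation is only one way to spend this budget. One could choose other weights, extrapolate, take a vote, or apply any nonlinear map to the stack. Which of these choices are sound, even before evaluation errors are considered?

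This paper answers the question for two broad classes of rules. Throughout, evaluation is exact unless stated otherwise, and a rule acts state by state, is fixed over time, and sees only differences between action values.

i) We show that a rule satisfying no linear improvement inequality has cycles for all $\gamma$ near one, with an amplitude of order $1/(1-\gamma)$ and an arbitrary shape (Thm. 4.1).

ii) We characterize the stable finite-memory rules with unregularized evaluation, without any continuity assumption (Thm. 4.2). For these rules, convergence on all problems forces monotone improvement at a fixed lag.

iii) We characterize the stable weights in Eq. 1, among all absolutely summable weights with sum one, by the signs of a power series (Thm. 4.3). Every stable average of more than one Q-function needs infinitely many of them. For unstable non-negative weights with $w_1>0$, the oscillations also arise from an empty stack, and they persist under small temperatures and evaluation errors (Prop. 4.4).

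iv) We show that a different use of the same finite stack is stable for every $M$ (Prop. 5.1).

## 2 RELATED WORK

**Averaging Q-functions.** Regularizing towards the previous policy amounts to averaging past Q-functions, which can cancel their errors (Abbasi-Yadkori et al., 2019; Geist et al., 2019; Vieillard et al., 2020). Cen et al. (2022) and Zhan et al. (2023) prove linear convergence for geometric weights, and Chelu & Precup (2024) study momentum variants. The closest works are the StaQ paper and its later version (Davey et al., 2025). Both give sufficient memory sizes for truncated geometric weights, and neither proves that a condition is necessary. The sufficiency part of Thm. 4.3 extends an argument of Tsitsiklis (2002), who uses convexity to control the Bellman residual of a running average.

**Mixing policies.** Conservative policy iteration (Kakade & Langford, 2002) and confident policy iteration (Weisz et al., 2022) obtain improvement guarantees with a growing memory. Scherrer (2014) compares the memory needs of several such schemes. In online learning, Schneider & Vodrahalli (2024) show that acting on the mean of a sliding window incurs linear regret, and repair this by averaging over restart times. The rule of Sec. 5 applies their idea to policy iteration.

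**Cycles and certificates.** Policy iteration can oscillate under asynchronous updates (Williams & Baird, 1993) or function approximation (Bertsekas & Tsitsiklis, 1996). Our cycles use neither. In convex optimization, Goujaud et al. (2023) search for cycles as a complement to the search for Lyapunov functions. Our passage from half-spaces to a convex set is in the spirit of Blackwell (1956), and the sign condition of Thm. 4.3 resembles the multiplier conditions of Zames & Falb (1968).

## 3 PRELIMINARIES

A Markov Decision Problem (MDP) is a tuple $(S,A,R,P,\gamma)$ with finite $S$ and $A$, and $0\le\gamma<1$. The action set is fixed throughout and $|A|\ge2$. We write $\Delta(A)$ for the distributions over actions, $e_a$ for the unit vector of action $a$, $h(p)=p\cdot\log p$ for the negative entropy, and $Q(s)\in\mathbb R^A$ for the action values at $s$. For $\tau\ge0$, let

$$\ell(p,q)=p\cdot q-\tau h(p),\qquad \mathcal L(q)=\max_{p\in\Delta(A)}\ell(p,q).$$

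Let $G_\tau(q)$ be the maximizer. It is proportional to $\exp(q/\tau)$ if $\tau>0$, and we take it uniform over the best actions if $\tau=0$. The optimal regularized Q-function is $Q^\star_\tau$, and $V^\star$ is the optimal unregularized V-function.

### 3.1 UPDATE RULES

An *update rule* maps a bounded history $q_{<k}=(q_{k-1},q_{k-2},\dots)$ of vectors in $\mathbb R^A$ to a distribution $f(q_{<k})\in\Delta(A)$ and a bonus $b(q_{<k})\in\mathbb R$. We require that $b$ be bounded, and that $f$ and $b$ be unchanged when each $q_i$ is shifted by its own multiple of the all-ones vector. The rule has *memory $M$* if it depends only on $q_{k-1},\dots,q_{k-M}$.

A *run* starts from a bounded initial stack $(Q_k)_{k<0}$. For $k\ge0$ it sets $\pi_k(s)=f(Q_{<k}(s))$, and lets $(Q_k,V_k)$ be the unique solution of

$$Q_k=R+\gamma PV_k,\qquad V_k(s)=\pi_k(s)\cdot Q_k(s)+b(Q_{<k}(s)).\tag{2}$$

A rule is *stable* if $Q_k\to Q^\star_\tau$ along every run on every MDP. Here $\tau$ is the weight of the rule's entropy bonus, and $\tau=0$ if $b=0$. A *cycle* is a run that is periodic on all of $\mathbb Z$ and whose values are not constant. The initial stack of a cycle thus consists of true Q-functions.

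## 4 STABLE UPDATE RULES

We first reduce the existence of cycles to a property of the rule at a single state (Sec. 4.1). We then decide this property for finite-memory rules (Sec. 4.2) and for weighted averages (Sec. 4.3). All proofs are in App. A.

### 4.1 RULES WITHOUT A CERTIFICATE

Fix a period $N\ge2$. We identify $N$-periodic real sequences with $\mathbb R^N$, and let $Z$ be the subspace of those with zero sum. For an $N$-periodic sequence $q$ in $\mathbb R^A$, let $q(a)\in\mathbb R^N$ be the values of action $a$, and define $F(q)\in\mathbb R^N$ by

$$F(q)_k=f(q_{<k})\cdot q_k+b(q_{<k}).$$

A *certificate of period $N$* is a nonzero $\nu\in Z$ such that

$$\nu\cdot F(q)\ \ge\ \min_a\ \nu\cdot q(a)\qquad\text{for every $N$-periodic }q.\tag{3}$$

For policy iteration, one certificate has $\nu_0=-1$, $\nu_1=1$ and zeros elsewhere. Eq. 3 is then the usual step in the proof of policy improvement. Any other linear comparison between iterations is also allowed.

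**Theorem 4.1** (Cycles from the absence of a certificate). *Suppose that a rule has no certificate of period $N$. Then there are $\delta,C>0$ and $\gamma_0<1$, depending only on the rule and on $N$, with the following property. For every $\gamma\in[\gamma_0,1)$ and every $u\in Z$ with $\|u\|_2\le1$, there are an MDP with discount $\gamma$ and $|R|\le C$, a state $s_0$, a constant $v$ and an $N$-periodic run such that*

$$V_k(s_0)=v+\frac{\delta}{1-\gamma}\,u_k\qquad\text{for all }k.\tag{4}$$

For example, the learning curve can be a plateau interrupted by a collapse every $N$ iterations. The size of the collapse is a fraction of the range of possible values that does not vanish as $\gamma\to1$.

### 4.2 FINITE-MEMORY RULES

**Theorem 4.2** (Converse to policy improvement). *A rule with memory $M$ and $b=0$ is stable if and only if both of the following hold.*

*(a) For every $q\in\mathbb R^A$, $f(q,\dots,q)\cdot q=\max_aq(a)$.*

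*(b) There is a lag $j\in\{1,\dots,M\}$ such that every sequence $(q_k)$, with $p_k=f(q_{<k})$, satisfies*

$$(p_{k+j}-p_k)\cdot q_k\ge0\qquad\text{for all }k.\tag{5}$$

*In that case, with $L=j\lceil M/j\rceil$, every run satisfies for all $k\ge0$*

$$V_{k+j}\ge V_k,\qquad\|V^\star-V_{k+L}\|_\infty\le\gamma\|V^\star-V_k\|_\infty.$$

*If (a) holds and (b) fails, the conclusion of Thm. 4.1 holds for every $N>3M$.*

Stability is an asymptotic requirement, yet it forces an inequality at every state and iteration, together with a linear rate.

Stable rules other than policy iteration do exist. The uniform mixture of the last $M$ greedy policies satisfies Eq. 5 with $j=1$. So does the majority vote of an odd number of deterministic greedy policies over two actions. In both cases the oldest vote is replaced by one that is optimal for the newest Q-function.

A weaker converse holds when there is a bonus.

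**Corollary 4.2.1.** *Consider a rule with memory $M$, a non-constant $f$ and any bonus. If it has no cycle on any MDP, there is a nonzero vector $(\nu_0,\dots,\nu_M)$ with zero sum such that every run satisfies $\sum_{i=0}^M\nu_iV_{k+i}\ge0$ for all $k\ge0$.*

### 4.3 WEIGHTED AVERAGES OF Q-FUNCTIONS

Let $(w_i)_{i\ge1}$ be real numbers with $\sum_i|w_i|<\infty$ and $\sum_iw_i=1$. The *averaging rule* with temperature $\tau\ge0$ is

$$f(q_{<k})=G_\tau\Big(\sum_{i\ge1}w_iq_{k-i}\Big),\qquad b=-\tau h(f).$$

Let $w(z)=\sum_iw_iz^i$ and let $j$ be the first index with $w_j\ne0$. Define the coefficients $c_i$ by the formal Laurent expansion

$$\frac1{w(z)}=\sum_{i\ge-j}c_iz^i,$$

with $c_i=0$ for $i<-j$.

**Theorem 4.3** (Characterization of stable averages). *For every $\tau\ge0$, the averaging rule is stable if and only if*

$$w_i\ge0\ \text{ for all }i,\qquad c_i\ge0\ \text{ for all }i\ne0.\tag{6}$$

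*If Eq. 6 fails, the conclusion of Thm. 4.1 holds for every sufficiently large $N$.*

**Corollary 4.3.1.** *A finitely supported $w$ is stable if and only if it has exactly one nonzero weight.*

Table 1 applies the criterion to several variants of the EPMD logits update $\xi_{k+1}=\beta\xi_k+\alpha Q_k$, where $0<\beta<1$ and $\alpha\tau=1-\beta$.

| Update | $w(z)$ | Stable? |
|---|---|---|
| (Soft) policy iteration | $z$ | Yes |
| EPMD | $\frac{(1-\beta)z}{1-\beta z}$ | Yes |
| EPMD plus momentum $\mu(\xi_k-\xi_{k-1})$, $0\le\mu<1$ | $\frac{(1-\beta)z}{1-(\beta+\mu)z+\mu z^2}$ | Iff $\mu\le(1-\sqrt{1-\beta})^2$ |
| StaQ or a sliding mean, $M\ge2$ | A polynomial | No |
| Strict mixture of two decay factors | Mixture of two EPMD series | No |
| EPMD with $Q_{k-1}$ in place of $Q_k$ | $\frac{(1-\beta)z^2}{1-\beta z}$ | No |
| EPMD with $2Q_k-Q_{k-1}$ in place of $Q_k$ | $\frac{(1-\beta)z(2-z)}{1-\beta z}$ | Iff $\beta=1/2$ |

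Table 1: Consequences of Thm. 4.3. The computations are in App. A.5.

Cor. 4.3.1 is consistent with the StaQ paper, which fixes $\gamma$ and then takes $M$ large. It shows that no other choice of finitely many weights can both average Q-functions and work for all $\gamma$.

### 4.4 CYCLES REACHED FROM AN EMPTY STACK

The cycles above start from a particular stack. The next result uses the standard initialization $Q_k=0$ for $k<0$, and concerns the unregularized return $V^{\pi_k}$.

**Proposition 4.4.** *Let $|A|=2$. Let $w$ be non-negative with $w_1>0$, and suppose that Eq. 6 fails. For every sufficiently large $N$ there are $\delta>0$, $\gamma_0<1$ and $K$ with the following property. For all $\gamma\in[\gamma_0,1)$, $\eta>0$ and $u\in Z$ with $\|u\|_2\le1$, there are an MDP with discount $\gamma$ and $|R|\le1$, a state $s_0$ and constants $v$ and $\epsilon_0>0$ such that the run from the empty stack satisfies*

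$$\Big|V^{\pi_k}(s_0)-v-\frac{\delta}{1-\gamma}u_k\Big|\le\eta\qquad\text{for all }k\ge K.$$

*This holds for every $\tau\le\epsilon_0$, and under arbitrary evaluation errors of sup-norm at most $\epsilon_0$.*

## 5 A STABLE FINITE STACK

Cor. 4.3.1 rules out a single finite average, but a mixture of such averages can be stable. For $n=1,\dots,M$, let

$$y_k^n=\frac1n\sum_{i=1}^nq_{k-i},\qquad p_k^n=G_\tau(y_k^n),$$

and define

$$f(q_{<k})=\frac1M\sum_{n=1}^Mp_k^n,\qquad b(q_{<k})=-\frac\tau M\sum_{n=1}^Mh(p_k^n).\tag{7}$$

At each decision the agent draws $n$ uniformly and acts on the mean of the last $n$ Q-functions. This uses the same stack and forward pass as StaQ, and the update remains optimization-free.

**Proposition 5.1.** *For all $M\ge1$, $\tau\ge0$ and $\gamma<1$, every run of Eq. 7 satisfies, for all $k\ge0$, $V_{k+1}\ge V_k$ and $\|Q^\star_\tau-Q_{k+M}\|_\infty\le\gamma\|Q^\star_\tau-Q_k\|_\infty$.*

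## 6 DISCUSSION AND FUTURE WORK

Recurring collapses can be caused by the way old Q-functions are forgotten, with no approximation error at all. For the two classes studied here, whether this can happen is decided by Eq. 5 or Eq. 6, without reference to any MDP.

The negative results are worst-case statements. The constants $\delta$ and $\gamma_0$ come from compactness, and the number of states in our construction depends on $\gamma$. For StaQ, the known convergence guarantee forces $1-\gamma_0$ to be exponentially small in $M$, so our results do not explain instabilities observed at $M=300$ and $\gamma=0.99$. We also do not cover rules that vary with the iteration, react to the absolute level of the values, or share information between states. Extending the converse to such rules, and analyzing Eq. 7 under evaluation errors, are left to future work.

# A PROOFS

## A.1 PROPERTIES OF BELLMAN OPERATORS

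Let

$$(T^\pi_\tau y)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'}\ell(\pi(s'),y(s')),\qquad(T^\star_\tau y)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'}\mathcal L(y(s')).$$

Both operators are monotone $\gamma$-contractions in sup-norm, and adding a constant $t$ to their input adds $\gamma t$ to their output. Their fixed points satisfy $Q_\tau^\pi\le Q^\star_\tau$ (Geist et al., 2019). We also use that a function $X$ on $S$ with $X\ge\gamma\min_sX(s)$ is non-negative.

## A.2 PROOF OF THEOREM 4.1

We choose the value sequences first, and then find transitions that make them solve Eq. 2.

*Step 1: finitely many violations.* Let $\nu\in Z$ be a unit vector. Since $-\nu$ is not a certificate, some $q$ satisfies $\nu\cdot F(q)>\max_a\nu\cdot q(a)$. For fixed $q$, both sides are continuous in $\nu$. By compactness of the sphere, there are a finite family $\mathcal Q$ and $\delta>0$ such that each unit $\nu\in Z$ has some $q^\nu\in\mathcal Q$ with

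$$\nu\cdot F(q^\nu)\ge m_\nu+4\delta,\qquad m_\nu:=\max_a\nu\cdot q^\nu(a).$$

Let $D$ bound $\|q(a)\|_2$ and $\|F(q)\|_2$ over $\mathcal Q$. Put $r=2\delta/(1-\gamma)$, so that $\gamma r=r-2\delta$. Choose $\gamma_0\ge1/2$ such that $r\ge3\delta+2D+D^2/\delta$ whenever $\gamma\ge\gamma_0$.

*Step 2: the value sequences.* Let $\lambda_\nu=r-m_\nu-3\delta$ and $Q^\nu(a)=q^\nu(a)+\lambda_\nu\nu$. The added sequence is common to all actions, so it changes neither $f$ nor $b$. Hence

$$V^\nu:=F(Q^\nu)=F(q^\nu)+\lambda_\nu\nu,\qquad\nu\cdot V^\nu\ge r+\delta.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $Z$. The component of $\Pi Q^\nu(a)$ along $\nu$ lies in $[r-3\delta-2D,\,r-3\delta]\subset[0,r-3\delta]$. Its orthogonal component has norm at most $D$. Therefore

$$\|\Pi Q^\nu(a)\|_2^2\le(r-3\delta)^2+D^2\le(r-2\delta)^2=(\gamma r)^2.\tag{9}$$

*Step 3: the MDP.* By Eq. 8, the open sets $\{\nu':\nu'\cdot V^\nu>r\}$ cover the unit sphere of $Z$. Let $S_1$ index a finite subcover. The convex hull of $\{\Pi V^\nu:\nu\in S_1\}$ contains the ball of radius $r$ in $Z$. Indeed, a unit vector $\nu'$ separating a point of this ball from the hull would satisfy $\nu'\cdot V^\nu<r$ for all $\nu\in S_1$.

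Let $S=S_1\cup\{s_0\}$, with $Q^{s_0}(a)=ru/2$ for all $a$ and $V^{s_0}=F(0)+ru/2$. Eq. 9 also holds for $s_0$, because $\gamma\ge1/2$. For each $(s,a)$ we can thus choose a distribution $P(\cdot|s,a)$ on $S_1$ such that

$$\Pi Q^s(a)=\gamma\sum_{s'}P(s'|s,a)\,\Pi V^{s'}.$$

At $s_0$ we use the same distribution for all actions. The sequence $Q^s(a)-\gamma\sum_{s'}P(s'|s,a)V^{s'}$ is then constant, and we define $R(s,a)$ as its value. Averaging over one period gives $|R|\le2D$.

Start from the periodic extension of $Q_k(s,a)=Q^s(a)_k$ to $k<0$. The chosen sequences solve Eq. 2 at every $k$, so by uniqueness and induction they form the run. Since $F(0)$ is a constant sequence and $r/2=\delta/(1-\gamma)$, Eq. 4 follows. $\square$

## A.3 PROOF OF THEOREM 4.2 AND COROLLARY 4.2.1

**Lemma A.1.** *If a rule has memory $M$ and $f$ is not constant, every certificate of period $N>3M$ is supported on $M+1$ consecutive indices.*

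*Proof.* Suppose that $\nu_m,\nu_n\ne0$ and that $m,n$ have cyclic distance greater than $M$. The two windows of $M$ indices preceding $m$ and $n$ are disjoint, and they contain neither $m$ nor $n$. Fill them so that $p_m\ne p_n$, and fix $q_k$ arbitrarily at all other $k\notin\{m,n\}$.

Set $q_m=t(p_n-p_m)/\nu_m$, and choose $q_n$ so that $\sum_k\nu_kq_k=0$. These choices affect neither $p_m$ nor $p_n$. The right side of Eq. 3 is zero. Since probabilities and bonuses are bounded, the left side is $-t\|p_n-p_m\|_2^2+O(1)$ as $t\to\infty$, a contradiction.

All pairs in the support therefore have cyclic distance at most $M$. Rotate so that $\nu_0\ne0$, and represent the support in $[-M,M]$. Two representatives differing by more than $M$ would have cyclic distance greater than $M$, because $N-2M>M$. The claim follows. $\square$

*Proof of Thm. 4.2.* **Necessity.** Take a one-state MDP with reward vector $q$. For $k\ge0$, $Q_k$ equals $q$ plus a constant, so $\pi_k=f(q,\dots,q)$ for $k\ge M$. Stability thus implies (a).

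Now assume (a), which makes $f$ non-constant. We show that a certificate $\nu$ of period $N>3M$ implies (b). With Thm. 4.1, this proves both the necessity of (b) and the last claim of the theorem.

By Lem. A.1 we may assume that the support of $\nu$ lies in $[0,M]$ and contains $0$. Since $\nu$ has zero sum, the support has a second smallest element $j$. Choose $q_{-M},\dots,q_{j-1}$ arbitrarily, put $q_j=-\nu_0q_0/\nu_j$, and put $q_k=0$ at all remaining residues. Then $\sum_k\nu_kq_k=0$, and Eq. 3 becomes

$$\nu_0\,(p_0-p_j)\cdot q_0\ge0.$$

This involves only the arbitrary vectors, so it holds for every sequence and at every time shift.

Suppose that $\nu_0>0$. Apply the inequality to the sequence equal to $e_2$ for $k<0$ and to $e_1$ for $k\ge0$. It says that $p_k\cdot e_1$ is non-increasing along $k=0,j,2j,\dots$. By (a), this quantity starts at $0$ and eventually equals $1$, a contradiction. Hence $\nu_0<0$, which gives Eq. 5.

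**Sufficiency.** For $k\ge0$, Eq. 5 gives

$$(V_{k+j}-V_k)(s)\ge\pi_{k+j}(s)\cdot(Q_{k+j}-Q_k)(s)\ge\gamma\min_{s'}(V_{k+j}-V_k)(s').$$

So $V_{k+j}\ge V_k$ and $Q_{k+j}\ge Q_k$.

Fix $s$ and $k\ge0$. Let $q_i=Q_{\max(i,k)}(s)$ and $p_i=f(q_{<i})$. By (a), $p_k\cdot q_k=\max_aQ_k(s,a)$. Since $L\ge M$, we have $p_{k+L}=\pi_{k+L}(s)$. For $i\ge k$, monotonicity and Eq. 5 give

$$p_{i+j}\cdot q_{i+j}\ge p_{i+j}\cdot q_i\ge p_i\cdot q_i.$$

Chaining these inequalities from $k$ to $k+L$ yields

$$V^\star(s)\ge V_{k+L}(s)\ge\max_aQ_k(s,a)\ge V^\star(s)-\gamma\|V^\star-V_k\|_\infty.\qquad\square$$

*Proof of Cor. 4.2.1.* By Thm. 4.1 and Lem. A.1, there is a certificate of period $3M+1$ supported on $[0,M]$. Eq. 3 then involves only $2M+1$ consecutive terms of $q$, so it also holds for non-periodic sequences. Let $X=\sum_i\nu_iV_{k+i}$. The rewards cancel because $\nu$ has zero sum, so

$$X(s)\ge\min_a\sum_i\nu_iQ_{k+i}(s,a)\ge\gamma\min_{s'}X(s').$$

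Hence $X\ge0$. $\square$

## A.4 PROOF OF THEOREM 4.3

We write $*$ for convolution in time, and set $w_i=0$ for $i\le0$.

### A.4.1 SUFFICIENCY

Assume Eq. 6. The identity $w(z)c(z)=1$ reads

$$\sum_{i\ne0}c_iw_{n-i}=\mathbb 1[n=0]-c_0w_n.\tag{10}$$

All terms on the left are non-negative. Summing over $n$ shows that $c$ is absolutely summable and that $\sum_ic_i=1$.

The sequence $(Q_k)_{k\in\mathbb Z}$ is bounded. Let $y=w*Q$, so that $Q=c*y$. For $k\ge0$, at each state,

$$V_k=\ell(\pi_k,Q_k)=\sum_ic_i\,\ell(\pi_k,y_{k-i})\le\sum_ic_i\,\mathcal L(y_{k-i}).$$

The inequality uses $c_i\ge0$ for $i\ne0$. The terms with $i=0$ are equal, because $\pi_k=G_\tau(y_k)$.

Applying $R+\gamma P(\cdot)$ gives $(c*y)_k\le(c*T^\star_\tau y)_k$. The bounded sequence of residuals $\rho_k=T^\star_\tau y_k-y_k$ thus satisfies $(c*\rho)_k\ge0$ for $k\ge0$. Since $\rho=w*(c*\rho)$ and $w\ge0$,

$$\rho_k\ge-\epsilon_k,\qquad\epsilon_k:=\sup_n\|(c*\rho)_n\|_\infty\sum_{i>k}w_i\longrightarrow0.$$

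Hence $T_\tau^{\pi_k}y_k=T^\star_\tau y_k\ge y_k-\epsilon_k$. Iterating $T_\tau^{\pi_k}$ gives $Q_k\ge T^\star_\tau y_k-\gamma\epsilon_k/(1-\gamma)$. As $Q_k\le Q^\star_\tau$, the bounded errors $E_k=\|Q^\star_\tau-Q_k\|_\infty$ satisfy

$$E_k\le\gamma\sum_iw_iE_{k-i}+\frac{\gamma\epsilon_k}{1-\gamma}.$$

So $\limsup E_k\le\gamma\limsup E_k$, and $E_k\to0$. $\square$

### A.4.2 NECESSITY

Call $x\in\mathbb R^N$ *tie-free* if the periodic sequence $y=w*x$ has no zero entry. Say that a tie-free $x$ *refutes* $\nu$ if

$$\sum_{k:\,y_k>0}\nu_kx_k\ <\ 0\ <\sum_{k:\,y_k<0}\nu_kx_k.\tag{11}$$

A refuted $\nu$ is not a certificate. To see this, put $q_k=tx_ke_1$ in Eq. 3, divide by $t$, and let $t\to\infty$. The result is $\sum_{y_k>0}\nu_kx_k\ge\min(0,\nu\cdot x)$, which contradicts Eq. 11. By Thm. 4.1, it remains to prove the following lemma.

**Lemma A.2.** *If for infinitely many $N$ some nonzero $\nu^N\in Z$ is not refuted, then Eq. 6 holds.*

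*Proof.* Each $\nu^N$ has at least two nonzero entries. Scale it so that its second largest absolute entry equals $1$. Let $\chi_k$ be the indicator of time $k$.

The test sequences below have a bounded number of bounded entries per period. Contributions to $y$ from lags tending to infinity are $o(1)$ as $N\to\infty$, since $w$ is summable. Each test fixes strict signs of $y$ at the relevant indices, and the remaining terms of Eq. 11 are small whatever their signs. Adding a sufficiently small constant to $x$ then makes it tie-free and preserves Eq. 11.

*The two largest entries are close.* Suppose that their positions $m,n$ have cyclic distance tending to infinity along a subsequence. Take

$$x=-\frac{\chi_m}{\nu^N_m}+\frac{\chi_n}{\nu^N_n}+\frac{\epsilon}{w_j}(\chi_{m-j}-\chi_{n-j}).$$

Then $y_m=\epsilon+o(1)$ and $y_n=-\epsilon+o(1)$. The two sums in Eq. 11 are within $2\epsilon/|w_j|$ of $-1$ and $1$, so a small $\epsilon>0$ gives a refutation.

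After rotating and passing to a subsequence, we may therefore assume that the two positions are $0$ and a fixed $n\ge1$. We may also assume that $|\nu_0^N|$ either tends to infinity or is bounded.

*Case 1: $|\nu^N_0|\to\infty$.* Let $d$ be a finitely supported sequence on $\mathbb Z$ with $d_0=d_n=0$. Suppose that $(w*d)_0<0<(w*d)_n$, and take

$$x=\epsilon d+\chi_0/\nu_0^N-\chi_n/\nu_n^N.$$

Then $y_0\to\epsilon(w*d)_0$ and $y_n\to\epsilon(w*d)_n$. The sums in Eq. 11 are within $\epsilon\|d\|_1$ of $-1$ and $1$, which gives a refutation for small $\epsilon$.

Applying this also to $-d$, we see that the linear forms $(w*d)_0$ and $(w*d)_n$ never have strictly opposite signs. The first form is nonzero, so the second equals $\beta$ times the first, for some $\beta\ge0$. Testing with $d=\chi_{n-i}$ and $d=\chi_{-i}$ gives $w_i=0$ for $i<n$, and $w_{n+i}=\beta w_i$ for $i\ge1$. Since $w$ is summable with sum one, $\beta<1$ and $w(z)=(1-\beta)z^n/(1-\beta z^n)$. This satisfies Eq. 6.

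*Case 2: $\nu^N_0$ is bounded.* Pass to a subsequence along which $\nu_k^N\to\nu_k$ for every integer $k<n$. Then $\nu_0\ne0$. Fix $m\in\mathbb Z$ and let $t_k=\nu_kc_{k-m}$ for $k<n$. Only finitely many of these terms are nonzero. We claim that

$$t_k\le0\ \text{ for all }k<n\text{ with }k\ne m,\qquad\qquad\sum_{k<n}t_k\ge0\ \text{ if }m\ne n.\tag{12}$$

Choose any real number $t_n$. Choose any signs $\sigma_k\in\{-1,1\}$ on the interval $I=[\min(m-j,n),\,n]$, subject to $\sigma_m=1$ if $m\in I$, and set $\sigma=0$ outside $I$. Define

$$x_k=c_{k-m}+\epsilon\,(c*\sigma)_k\ \ (k<n),\qquad x_n=t_n/\nu_n^N,\qquad x_k=0\ \ (k>n),$$

and wrap this finitely supported sequence modulo $N$. For $k\in I$ we have $y_k=\mathbb 1[k=m]+\epsilon\sigma_k+o(1)$, which has the sign $\sigma_k$ for large $N$. Letting $N\to\infty$ and then $\epsilon\to0$, we conclude that it is impossible to have

$$\sum_{\sigma_k=1}t_k<0<\sum_{\sigma_k=-1}t_k.$$

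If $t_k>0$ for some $k<n$ with $k\ne m$, we get a contradiction by making $\sigma_k$ the only negative sign and taking $t_n$ very negative. If $m\ne n$ and $\sum_{k<n}t_k<0$, we get one by making $\sigma_n$ the only negative sign and taking $t_n=1$. This proves Eq. 12.

Let $\theta$ be the sign of $c_{-j}=1/w_j$. The first part of Eq. 12, with $k=0$ and $m=-i$, gives $\nu_0c_i\le0$ for all $i\ne0$. Hence $\theta c_i\ge0$ for all $i\ne0$. With $m=k+j$, it gives $\theta\nu_k\le0$ for all $k<n$. The formal series

$$U(z)=-\theta\sum_{i\ge1}\nu_{n-i}z^i$$

is therefore nonzero and has non-negative coefficients.

The coefficient of $z^l$ in $\theta U(z)c(z)$ is $-\sum_{k<n}\nu_kc_{k-(n-l)}$. By the second part of Eq. 12, it is non-positive for $l\ne0$. The lowest-order nonzero coefficient of this product is positive, so it must be the constant term. Thus $\theta Uc=g_0-g(z)$, where $g_0>0$ and $g$ has non-negative coefficients and only positive powers of $z$. It follows that

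$$\theta\,w(z)=\frac{U(z)}{g_0-g(z)}$$

has non-negative coefficients. Since $\sum_iw_i=1$, we have $\theta=1$, and Eq. 6 holds. $\square$

## A.5 PROOF OF COROLLARY 4.3.1 AND OF TABLE 1

A single weight satisfies Eq. 6. Conversely, assume Eq. 6 and let $w_M$ be the last nonzero weight. For $i\ge1$, Eq. 10 with $n=M+i$ gives $c_iw_M\le0$, so $c_i=0$. Then $w$ and $c$ are Laurent polynomials whose product is $1$, so both are monomials. $\square$

For the table, the cases are as follows.

- **Momentum**, including EPMD at $\mu=0$. The only possibly nonzero coefficients other than $c_0$ are $c_{-1}=1/(1-\beta)$ and $c_1=\mu/(1-\beta)$. The weights are non-negative if the roots of $\lambda^2-(\beta+\mu)\lambda+\mu$ are real, and they oscillate in sign otherwise. The roots are real exactly when $\beta+\mu\ge2\sqrt\mu$, which is the stated bound.
- **Two decay factors.** When $w_1\ne0$, we have $c_1=(w_2^2-w_1w_3)/w_1^3$. For a strict mixture of two distinct geometric sequences, this is negative by Cauchy–Schwarz.
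- **Delay.** Here $c_{-1}=-\beta/(1-\beta)<0$.
- **Extrapolation.** Here $w_1>0$, $w_2=(1-\beta)(2\beta-1)$ and $w_2^2-w_1w_3=-(1-\beta)w_2$. So $w_2<0$ or $c_1<0$ unless $\beta=1/2$, in which case $w(z)=z$.

## A.6 PROOF OF PROPOSITION 4.4

We first take $\tau=0$ and exact evaluation. The idea is to attach transient states that steer the run onto the cycle.

*Step 1: a cycle without ties.* By Lem. A.2, for large $N$ the family $\mathcal Q$ of App. A.2 can be made of sequences $q_k=x_ke_1$ with $x$ tie-free. Adding to each $x$ a small constant outside a countable set, we can also make every truncated average $\sum_{i=1}^kw_ix_{k-i}$, $k\ge1$, nonzero. The truncated averages approach the full ones. They are therefore bounded away from zero, and they have the same signs as the full ones from some index $K\ge1$ on. This index depends only on $w$ and $\mathcal Q$.

Let $(\bar Q_k,\bar V_k)$ be the periodic run of App. A.2 for the discount $\gamma'=2\gamma-1$. Let $\hat\pi_k$ be the policy computed from the truncated stack $\bar Q_0,\dots,\bar Q_{k-1}$, so that $\hat\pi_0$ is uniform. Put $\hat V_k=\hat\pi_k\cdot\bar Q_k$ and

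$$g_k=\gamma'P(\bar V_k-\hat V_k).$$

Then $|g_k|\le2D$ for all $k\ge0$, and $g_k=0$ for $k\ge K$.

*Step 2: a clock.* Let $B=8DK2^K$ and $\Lambda=B/(1-\gamma)$. Add absorbing states $z_0$, $\bot$ and $\bot'$ with rewards $B$, $0$ and $-B$. Add also states $z_1,\dots,z_K$:

- At $z_1$, the two actions lead to $z_0$ and $\bot'$, with reward $0$.
- At $z_i$ with $i\ge2$, action 1 leads to $z_{i-1}$ with a small reward $-\varepsilon$, and action 2 leads to $\bot$ with reward $0$.

We claim that, from the empty stack, $V_k(z_i)\in[-\varepsilon,0]$ for $k<i$, and $V_k(z_i)\in[\gamma^i\Lambda-i\varepsilon,\gamma^i\Lambda]$ for $k\ge i$. This is clear for $i\le1$. If it holds for $i-1$, the gap between the two actions at $z_i$ lies in $[-2\varepsilon,-\varepsilon]$ for $k\le i-2$, and in $[\gamma^i\Lambda-i\varepsilon,\gamma^i\Lambda]$ afterwards. The averaged gap is then at most $-w_1\varepsilon$ for $1\le k<i$. For $k\ge i$ it is at least $w_1(\gamma^i\Lambda-i\varepsilon)-2\varepsilon$, which is positive for small $\varepsilon$. Together with the uniform policy at $k=0$, this proves the claim.

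*Step 3: steering.* From each original pair $(s,a)$, follow $P$ with probability $\gamma'/\gamma$. With the remaining probability $(1-\gamma)/\gamma$, move to a clock state $z_i$ drawn with probability $\kappa_i$, where

$$\kappa_i=\frac{4D+g_i(s,a)-g_{i-1}(s,a)}{B\gamma^i}\quad(1\le i\le K),\qquad\kappa_0=1-\sum_{i\ge1}\kappa_i.$$

These are probabilities, by the choice of $B$ and because $\gamma\ge1/2$. Add $g_0(s,a)-\kappa_0B$ to the reward. Up to an error of at most $K\varepsilon$, the Bellman equation at the original states becomes

$$Q_k=R+\gamma'PV_k+g_k+4D\min(k,K).$$

Under $\hat\pi_k$, its solution is $\bar Q_k+4D\min(k,K)/(1-\gamma')$, which has the same action gaps as $\bar Q_k$. By Step 1 and induction on $k$, for small $\varepsilon$ the run follows $\hat\pi_k$ at every iteration. For $k\ge K$, Eq. 4 therefore holds with $\delta/2$ in place of $\delta$, up to an error of $K\varepsilon/(1-\gamma')$. Fix $\varepsilon$ small enough. The rewards are bounded independently of $\gamma$, so rescaling them to $[-1,1]$ only changes $\delta$ by a constant factor.

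*Step 4: robustness.* In this reference run, there is $\zeta>0$ such that the averaged gap has absolute value at least $\zeta$ for all $k\ge1$, at every state whose two actions are not identical. Consider a run with temperature $\tau$ and evaluation errors at most $\zeta/8$. Its first policy is also uniform.

Suppose that all its stored Q-functions are within $\zeta/4$ of the reference ones. Its averaged gaps then have the reference signs and absolute value at least $\zeta/2$. At the states above, its next policy plays the other action with probability at most $e^{-\zeta/(2\tau)}$. Its regularized and unregularized values thus differ from the reference values by a quantity that tends to zero with $\tau$, uniformly in $k$. For small $\tau$ this quantity is below $\min(\zeta/8,\eta/2)$. The next stored Q-function is then within $\zeta/4$ of the reference one, which closes the induction. $\square$

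## A.7 PROOF OF PROPOSITION 5.1

Fix a state and write $q_k=Q_k(s)$. For $n<M$ and every $p$,

$$(n+1)\,\ell(p,y_{k+1}^{n+1})=n\,\ell(p,y_k^n)+\ell(p,q_k).$$

The left side is maximized by $p_{k+1}^{n+1}$, and the first term on the right is maximized by $p_k^n$. Hence $\ell(p_{k+1}^{n+1},q_k)\ge\ell(p_k^n,q_k)$. We also have $\ell(p^1_{k+1},q_k)=\mathcal L(q_k)\ge\ell(p_k^M,q_k)$. Averaging these $M$ inequalities gives

$$(V_{k+1}-V_k)(s)\ge\pi_{k+1}(s)\cdot(q_{k+1}-q_k)\ge\gamma\min_{s'}(V_{k+1}-V_k)(s'),$$

so $V_{k+1}\ge V_k$.

It follows that $q_{k+M}\ge y^n_{k+M}\ge q_k$ for every $n\le M$, and therefore

$$\ell(p^n_{k+M},q_{k+M})\ge\mathcal L(y^n_{k+M})\ge\mathcal L(q_k).$$

This gives $Q_{k+M}\ge T^\star_\tau Q_k$. Finally, $V_k(s)\le\mathcal L(q_k)$ implies $Q_k\le T^\star_\tau Q_k$, and hence $Q_k\le Q^\star_\tau$ for all $k\ge0$. The rate follows from the contraction property of $T^\star_\tau$. $\square$
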